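# Undecidability of checking the unichain condition for all powers of an MDP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the unichain condition survives when $n$ independent copies of a finite MDP are placed under one controller. We show that it is undecidable whether the condition holds for every $n$, even for MDPs with two actions. Consequently, the first $n$ at which it fails admits no computable bound. The question is also undecidable for discrete-time restless bandits with any fixed rational fraction of active arms in $(0,1)$. In contrast, weak accessibility for every $n$ can be checked in polynomial time.

*Keywords:* Markov decision processes; Unichain condition; Restless bandits; Undecidability

## 1. Introduction

Let $M$ be a Markov decision process (MDP) with a finite state space $S$, a finite action space $U$, and transition probabilities $p_{ij}(u)$. Policies are stationary and deterministic, and costs will play no role. The MDP is *unichain* if the Markov chain of every policy has exactly one ergodic class, and *multichain* otherwise. Tsitsiklis [10] proved that recognizing multichain MDPs is NP-complete, and Feinberg and Yang [3] identified polynomial cases.

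Large MDPs are often assembled from identical components, or *arms*. The simplest such model is the *power* $M^n$, with state space $S^n$, action space $U^n$, and transition probabilities

$$p_{\mathbf i\mathbf j}(\mathbf u)=\prod_{k=1}^n p_{i_kj_k}(u_k).$$

The controller sees all arms, but no constraint or transition couples them. One would like to certify the unichain condition once, from the description of one arm, for systems of every size.

Without control this is easy: all powers are unichain exactly when $M$ has a single ergodic class and that class is aperiodic. With control, aperiodicity is not enough. Take three states. At state 1, the controller either stays or moves to 2. State 2 leads to 2 or 3 with equal probability, and state 3 leads to 1. Every policy has a single, aperiodic ergodic class. Yet in $M^2$, one policy has both $\{(1,1)\}$ and $\{(2,1),(3,1),(1,2),(1,3)\}$ as ergodic classes.

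For any given $n$, the condition can be checked by enumeration. Our main result is that no algorithm decides whether it holds for all $n$.

We know of no earlier study of this decision problem. The assumption that the $n$-armed system is unichain does appear in the asymptotic theory of restless bandits [11,12]; see [6, Section 2] for a comparison of such assumptions. (References [11,12] work in continuous time, which our result does not cover.) Other questions about arbitrarily many identical components are known to be decidable, such as steering all of them to a target by a common action [1,2].

Our proof has two uninformed parties label a grid, and compares their answers at neighboring cells. This device comes from distributed synthesis [4,8], and Gimbert [4] is the closest precedent. We also use uncertainty about which message was delivered, in the spirit of Rubinstein's electronic mail game [9]. The difficulty specific to our problem is that there is no referee and no communication channel. Both have to be built out of identical arms that never interact.

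## 2. Undecidability result

We study the following problem.

**Problem MULTICHAIN POWER.** *Input*: A finite MDP $M$ with rational transition probabilities.

*Question*: Is $M^n$ multichain for some $n\ge1$?

Call a nonempty set of states *closed* if, at each of its states, some action keeps the next state in the set with probability one. An MDP is multichain if and only if it has two disjoint closed sets.

A *tile set* is a finite set $T$ with two relations $H,V\subseteq T\times T$. A *tiling* is a map $t:\mathbb Z^2\to T$ such that, for all $x,y$,

$$(t(x-1,y),t(x,y))\in H,\qquad (t(x,y-1),t(x,y))\in V.$$

It is *periodic* if it has some period $q\geq 1$ in both coordinates. We use the theorem of Gurevich and Koryakov [5] (see also [7]): from a Turing machine one can compute a tile set that has a periodic tiling if and only if the machine halts on the blank tape.

**Theorem 1.** *MULTICHAIN POWER is undecidable, even for MDPs with two actions. More precisely, it is complete for the recursively enumerable sets.*

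**Proof.** The problem is recursively enumerable, since we can test $n=1,2,\ldots$ in turn. Given a tile set, we construct a two-action MDP $M$ that has a multichain power if and only if there is a periodic tiling.

Informally, two controllers, Left and Right, operate separate copies of $M^n$. They try to visit disjoint sets of states, while an adversary selects the transitions. In one arm, each controller is asked for a tile, and the adversary can make that arm agree in the two copies if the answers violate a tiling rule. The remaining arms agree only if they have delivered to each controller a recent message of the other. These messages let the controllers locate their questions in a periodic tiling.

### The construction

An arm moves among *positions*. At each position the controller selects a *move*, and chance selects one of its *outcomes*. Some positions carry a *record* $\rho$, of one of two types:

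(a) *game records*: $\mathit{quit}$, $\mathit{stopped}$, and $(c,e,\tau)$, with $c,e\in\mathbb Z_4$ and $\tau\in T$;

(b) *buffer records*: $\mathit{void}$, and the *lock records* $[m,m',r]$, where $m,m',r$ are bits.

The positions, moves and outcomes are listed below. A move is understood to include the position at which it is played.

| Position | Move | Outcomes |
|---|---|---|
| Wait | wait | Wait |
| Wait | start | Wait; Count$(0)$ |
| Count$(c)$ | tick | Count$(c+1)$; Query$(c+1,e)$ for any $e$; New$(\mathit{stopped})$ |
| Query$(c,e)$ | tick | Answer$(c,e)$ |
| Answer$(c,e)$ | play $\tau\in T$ | New$(c,e,\tau)$ |
| Answer$(c,e)$ | quit | New$(\mathit{quit})$ |
| Buffer$(m,m')$ | write a bit $m''$ | Buffer$(m'',m)$; New$(\mathit{void})$ |
| Buffer$(m,m')$ | lock | New$[m,m',r]$ for any $r$; New$(\mathit{void})$ |
| New$(\rho)$ or Old$(\rho)$ | hold | Old$(\rho)$ |
| New$(\rho)$ or Old$(\rho)$ | release | Idle |
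| Idle | tick | Idle; Buffer$(0,0)$ |

Thus a lock record contains the last two bits written, and a "received" bit $r$ supplied by chance.

A left record and a right record *match* in the following cases only:

(R1) One is $\mathit{quit}$ and the other is $\mathit{stopped}$.

(R2) One is $\mathit{void}$ and the other is a lock record.

(R3) They are $[m,m',r]$ and $[w,w',s]$, with $r\in\{w,w'\}$ and $s\in\{m,m'\}$.

(R4) The left record is $(c,e,\tau)$, the right record is $(c',e',\tau')$, and $\delta=(c-e',\,c'-e)\in\mathbb Z_4^2$ satisfies one of the following:

- $\delta=(0,0)$ and $\tau\ne\tau'$;
- $\delta=(1,0)$ and $(\tau',\tau)\notin H$;
- $\delta=(0,1)$ and $(\tau,\tau')\notin V$.

A left move and a right move *match* in the following cases only:

(M1) Both are at Wait, and they are not both "start."

(M2) Both are at Buffer positions.

(M3) One is at an Old position and the other is at Idle.

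(M4) Both are at Old positions, with matching records.

Choose $\ell$ with $2^\ell\ge\max\{3,|T|+1\}$. For each position, fix a map from $\{1,2\}^\ell$ onto its moves. The states of $M$ are:

(a) for each *side* $\sigma\in\{L,R\}$ and each position $P$, the nodes of a complete binary tree with $\ell$ levels, whose root is denoted $(\sigma,P)$;

(b) *reset states* $z_L$, $z_R$, and $z_{\alpha\beta}$ for each left move $\alpha$ and right move $\beta$ that match.

There are two actions. The possible successors, which we take to be equally likely, are as follows:

(a) At a reset state, action 1 leads to $z_L$ or $(L,\text{Wait})$. Action 2 leads to $z_R$ or $(R,\text{Wait})$.

(b) At a node above the last level of a tree, the action selects a child.

(c) At a node of the last level, the action completes a sequence of $\ell$ actions from the root $(\sigma,P)$, and thus specifies a move $\gamma$ at $P$. The successors are $z_\sigma$ and the roots $(\sigma,P')$, for all outcomes $P'$ of $\gamma$. In addition, they include every reset state $z_{\gamma\beta}$ if $\sigma=L$, and every reset state $z_{\alpha\gamma}$ if $\sigma=R$.

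An arm *enters* $P$ when it is at a root $(\sigma,P)$. The ensuing $\ell$ steps form a *round*. The essential property is that a left move and a right move have a common successor if and only if they match. Two moves on the same side always have one.

### A periodic tiling gives a multichain power

Let $t$ be a tiling with period $q$. We may assume that 4 divides $q$. Set $n=q+1$. Once an arm $j$ is singled out, we label the other arms, in increasing order, by $k\in\mathbb Z_q$. Define bits

$$h_k(x)=1\quad\Longleftrightarrow\quad k\equiv x\ \text{ or }\ k\equiv x+1\pmod q.$$

We describe history-dependent rules for Left and Right. Left begins at $(z_L,\ldots,z_L)$ and always uses action 1 at reset states. Right begins at $(z_R,\ldots,z_R)$ and always uses action 2 there. Each selects a move whenever an arm enters a position, and executes it during the round. Rounds of different arms need not be synchronized.

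An arm is *pending* if it is in a reset state or in a tree of Wait.

*Preparation.* While some arm is pending, let $j$ be the pending arm of least index.

(a) An arm other than $j$ that enters Wait plays "start." When $j$ enters Wait, it plays "start" if all other arms are entering Buffer positions at that moment, and "wait" otherwise.

(b) The arm labeled $k$, on entering a Buffer position, writes $h_k(0)$.

(c) Arms entering New or Old positions release, and arms entering Answer positions quit.

By induction on time, an arm is in a reset state whenever it becomes the least pending arm. Indeed, a newly pending arm is always in a reset state. The only other possibility is that the previous least arm has ceased to be pending, by completing a "start." By the induction hypothesis it chose that move while it was least. So, by (a), all other arms have just completed rounds at Buffer positions, and any of them that is now pending is in a reset state.

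It follows that a preparation can end in only one way. All arms enter positions simultaneously, with arm $j$ at Count$(0)$, and the arm labeled $k$ at Buffer$(h_k(0),\cdot)$ or New$(\mathit{void})$.

*Test.* While no arm is pending, the arms remain synchronized. Number the rounds of the test $x=0,1,\ldots$, and keep the index $j$ with which it began.

(a) Arms at New or Old positions hold.

(b) In round $x$, the arm labeled $k$, if at a Buffer position, locks if $j$ is at a Query position. Otherwise it writes $h_k(x+1)$.

(c) Suppose that $j$ was at Query$(c,e)$ in round $x$, so that $c\equiv x\pmod4$. In the next round, $j$ quits unless all other arms carry lock records. If they all do, the controller picks a label $k$ whose received bit is 1 (any label, if there is none). It then takes the element $v\in\{k-2,k-1,k,k+1\}\subseteq\mathbb Z_q$ with $v\equiv e\pmod 4$. Left plays $t(x,v)$, whereas Right plays $t(v,x)$.

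Let $A$ and $B$ be the sets of states of $M^n$ that Left and Right, respectively, visit with positive probability. Both sets are closed. We claim that they are disjoint.

Suppose not. Every coordinate of a common state has the form $z_{\alpha\beta}$. Hence, in some history of Left and some history of Right, all arms have just completed a round, and the two moves matched in every arm. Consider the positions entered at the beginning of that round. By (M1)–(M4), each is a Wait, Buffer, Old or Idle position. By (M1), the same arms are at Wait in both histories.

First suppose that some arm is at Wait. Both controllers are then preparing, with the same $j$. No arm is at an Old position. Such an arm would have played "hold" in its previous round, and hence during a test. All arms would then have spent that round at positions other than Wait, and none could be entering Wait now. By (M3), no arm is at Idle either.

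If an arm other than $j$ is at Wait, both controllers start it. Otherwise, all other arms are at Buffer positions, and both controllers start $j$. Either case contradicts (M1).

Therefore both controllers are conducting tests, and no arm is at Idle. In each history the tested arm carries a game record, and no other arm does. By (M4), the tested arm is the same in both histories, and its two records match.

Suppose that these records are $\mathit{quit}$ and $\mathit{stopped}$. The controller who quit has a $\mathit{void}$ arm, which can only be matched by a lock record. But the other controller never reached a Query position in its current test, and has no lock records. This is a contradiction.

Thus both controllers played tiles, and (R4) applies to their records $(c,e,\tau)$ and $(c',e',\tau')$. Let $x\geq 1$ and $y\geq 1$ be the rounds in which Left and Right were at Query positions. The arm labeled $k$ has records

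$$[h_k(x),h_k(x-1),r_k]\quad\text{and}\quad[h_k(y),h_k(y-1),s_k].$$

Regard $\delta$ as an integer vector, and put $x'=x-\delta_1$ and $y'=y-\delta_2$. Then $e\equiv y'$ and $e'\equiv x'\pmod4$.

By (R3), $r_k\in\{h_k(y),h_k(y-1)\}$. Hence $r_k=1$ for $k\equiv y$, and $r_k=1$ only if $k\equiv y-1$, $y$ or $y+1\pmod q$. For any such $k$, the residue of $y'$ lies in $\{k-2,\ldots,k+1\}$. So Left computed $v\equiv y'\pmod q$. Likewise, Right computed $v\equiv x'\pmod q$. Therefore

$$\tau=t(x,y'),\qquad \tau'=t(x',y).$$

Since $t$ is a tiling, none of the three alternatives in (R4) holds. This contradiction shows that $M^n$ is multichain.

### Without a periodic tiling, every power is unichain

Suppose that there is no periodic tiling. Fix $n$, a policy for $M^n$, and two initial states. We extend a *run* from each of them, by transitions of positive probability, until the two runs end in the same state. The runs may have different lengths. This will show that the policy has only one ergodic class.

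In each run, bring every arm to a reset state, and keep it in reset states until all arms have arrived. Then send all arms to Wait simultaneously. We avoid reset states from now until the final step. Hence the arms stay synchronized and keep their sides. Within each run, the moves of a round are a function of the vector of positions at its beginning.

For each arm, we apply the matching rules according to its sides in the two runs. If the sides coincide, we treat the first run as left for that arm. It suffices to reach a round in which the two moves match in every arm, because the runs then have a common successor.

Call the following outcomes *default*: Wait stays at Wait, Count$(c)$ goes to Count$(c+1)$, a write goes to the updated Buffer position, a lock produces a lock record, and Idle stays at Idle. When a move has a single outcome, that is its default. The received bit of a default lock will be specified as needed.

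The pair of positions of an arm in the two runs is *safe* if one of the following holds:

(S1) Both are Wait, both are Count positions, or both are Buffer positions.

(S2) One is a Buffer position, and the other is Idle or carries a lock record.

(S3) Each is a New, Old or Idle position, and either one of them is Idle or their records match.

A *joint round* advances both runs by one round, using default outcomes subject to three provisions:

(a) If both runs play "start" in an arm, both go to Count$(0)$.

(b) In a pair of type (S2), the Buffer position goes to New$(\mathit{void})$.

(c) In a pair of Buffer positions, a lock receives the first bit of the other run's current buffer.

Joint rounds preserve safety, by (R2) and (R3). When all pairs are safe, let $\Phi$ be twice the number of Wait pairs plus the number of Count pairs. Joint rounds do not increase $\Phi$.

Initially all pairs are safe. We show that whenever all pairs are safe, we can either reach matching moves in every arm, or return to safe pairs with a smaller $\Phi$. This will finish the proof.

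Perform joint rounds. The kind of a position, meaning its name without parameters, can only advance along

$$\text{Wait}\to\text{Count},\qquad \text{Buffer}\to\text{New}\to\text{Old}\to\text{Idle}.$$

So the kinds eventually stop changing. From then on, there are no New positions, pairs of type (S2), locks, releases or simultaneous starts. All outcomes are default, and each run evolves deterministically on a finite set, independently of the other.

After further rounds, the two sequences of position vectors are therefore periodic. Denote them by $\mathbf a_x$ and $\mathbf b_y$, with the current vectors at index 0, and extend them periodically to all integer indices. Each run can reach any term of its sequence.

*Case 1: there is no Count pair.* Perform one more round as before, except that every pair (Idle, Idle) is sent to Buffer$(0,0)$ in both runs. Every pair now consists of two Wait positions, two Buffer positions, an Old position and Idle, or two Old positions with matching records. The next moves match in every arm, unless both runs play "start" in some arm. In that event, a joint round decreases $\Phi$.

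*Case 2: some arm $i$ is a Count pair.* Name the runs so that $\mathbf a$ is the left one for arm $i$. Let $c_x$ and $d_y$ be the counters of arm $i$ in $\mathbf a_x$ and $\mathbf b_y$. If arm $k$ is a Buffer pair, its positions in $\mathbf a_x$ and $\mathbf b_y$ have the form

$$\text{Buffer}(m^k_x,m^k_{x-1}),\qquad \text{Buffer}(w^k_y,w^k_{y-1}).$$

For integers $x,y'$, define the following *probe* of the first run.

(a) Advance to $\mathbf a_{x-1}$.

(b) Perform a default round, except that arm $i$ goes to Query$(c_x,d_{y'})$. All other arms are now as in $\mathbf a_x$.

(c) Perform another default round, in which a lock in any arm $k$ receives the bit $w^k_{y'}$.

Arm $i$ is now at an Answer position. Let $f(x,y')\in T\cup\{\text{quit}\}$ be the move that the policy selects there.

Symmetrically, probe the second run from $\mathbf b_{y-1}$, using Query$(d_y,c_{x'})$ and the received bits $m^k_{x'}$. Call the resulting move $g(x',y)$. Both $f$ and $g$ are periodic in both arguments, with a common period.

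Suppose that some value of $f$ is "quit." Carry out that probe and one more default round, with arbitrary received bits. Arm $i$ reaches New$(\mathit{quit})$. In the second run, perform one default round from $\mathbf b_0$, except that arm $i$ goes to New$(\mathit{stopped})$.

Arm $i$ is safe by (R1). For the other arms, the kinds in the second run have not changed. In the first run, a Buffer position may have acquired a lock record or become Idle, and an Old position may have become Idle; no other kind has changed. Thus all pairs are safe, and $\Phi$ has decreased. The same argument applies if some value of $g$ is "quit."

We may therefore assume that $f$ and $g$ take values in $T$. If

$$f(x,y)=g(x,y),\qquad (g(x-1,y),f(x,y))\in H,\qquad (f(x,y-1),g(x,y))\in V$$

held for all $x,y$, then $f$ would be a periodic tiling. So one of these three conditions fails at some $(x,y)$. Let $\delta$ be $(0,0)$, $(1,0)$ or $(0,1)$, respectively, and put $(x',y')=(x,y)-\delta$. Carry out the probes that define $f(x,y')$ and $g(x',y)$.

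All arms other than $i$ are still safe. The only case that needs checking is an arm $k$ that locked in both probes. Its records are

$$[m^k_x,m^k_{x-1},w^k_{y'}]\quad\text{and}\quad[w^k_y,w^k_{y-1},m^k_{x'}],$$

and these match by (R3).

Finally, perform a joint round on the other arms while arm $i$ plays its tiles. That arm acquires the records

$$(c_x,d_{y'},f(x,y'))\quad\text{and}\quad(d_y,c_{x'},g(x',y)).$$

Since $(c_x-c_{x'},\,d_y-d_{y'})=\delta$, they match by (R4). All pairs are safe, and $\Phi$ has decreased. This completes the proof. □

## 3. Discussion

Theorem 1 shows that testing small systems cannot settle the matter, however generously "small" is interpreted.

**Corollary 2.** *For every computable function $F$, there is a two-action MDP $M$, with $N$ states for some $N$, such that $M^n$ is unichain for all $n\le F(N)$ but multichain for some larger $n$.*

**Proof.** Otherwise, testing the powers with $n\le F(N)$ would decide MULTICHAIN POWER for two-action MDPs. □

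A budget constraint does not help. Fix a rational $\theta\in(0,1)$. For $\theta n$ an integer, the discrete-time *restless bandit* $M^n_\theta$ is obtained from $M^n$ by requiring exactly $\theta n$ arms to use action 2 at each step.

**Corollary 3.** *For each fixed rational $\theta\in(0,1)$, it is undecidable whether a given two-action MDP $M$ makes $M^n_\theta$ unichain for every $n$ with $\theta n$ an integer.*

**Proof.** Every policy of $M^n_\theta$ is a policy of $M^n$. So if all powers are unichain, then all the bandits are unichain. Conversely, let $A$ and $B$ be disjoint closed sets of $M^k$. Choose $n$ with $\theta n$ an integer and $k\le\theta n\le n-k$. Whatever actions the first $k$ arms use, the remaining arms can meet the budget exactly. Hence $A\times S^{n-k}$ and $B\times S^{n-k}$ are disjoint closed sets of $M^n_\theta$. Now apply Theorem 1. □

We close with two elementary positive results, for which we claim no novelty. The first shows that the phenomenon depends on arms being forced to move simultaneously.

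**Proposition 4.** *Suppose that $p_{ii}(u)>0$ for all $i$ and $u$. If $M$ is unichain, then so is every $M^n$.*

**Proof.** Fix a policy for $M^n$ and two initial states. In both runs, keep all arms but one where they are. The remaining arm then follows a stationary policy of $M$ in each run. Its two sets of reachable states are closed in $M$, so they intersect. We can therefore make this arm agree in the two runs without disturbing the others. Repeat for each arm. □

The second concerns the weak accessibility (WA) condition, which Tsitsiklis [10] recommends in place of the unichain condition. Let $G$ be the directed graph with an arc $i\to j$ whenever $p_{ij}(u)>0$ for some $u$. Call a strongly connected component *terminal* if no arc leaves it. In these terms, WA says that some terminal component $K$ meets every closed set. This can be checked in polynomial time [10].

**Proposition 5.** *All powers of $M$ satisfy WA if and only if $M^2$ does. In particular, this property can be checked in polynomial time.*

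**Proof.** Suppose that $M^2$ satisfies WA, and let $K$ be a terminal component of $G$. The unique terminal component for $M^2$ lies in $K^2$. If $C$ is closed in $M$, then $C^2$ is closed in $M^2$, so $C$ meets $K$. Moreover, $K$ is aperiodic as a graph, since otherwise $K^2$ would contain several terminal components. Therefore $K^n$ is a terminal component for $M^n$.

Let $D$ be closed in $M^n$. Its projection on the first arm is closed in $M$, and so meets $K$. The states of $D$ whose first coordinate lies in $K$ thus form a closed set. Repeating this argument for the other arms shows that $D$ meets $K^n$. □

For a single MDP, the two conditions are separated by NP-hardness. For arbitrarily many independent copies, weak accessibility is still a polynomial-time question, whereas the unichain condition is undecidable.

## References

[1] N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert, A.A. Godbole, Controlling a population, Log. Methods Comput. Sci. 15 (3) (2019).

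[2] T. Colcombet, N. Fijalkow, P. Ohlmann, Controlling a random population, Log. Methods Comput. Sci. 17 (4) (2021).

[3] E.A. Feinberg, F. Yang, On polynomial cases of the unichain classification problem for Markov decision processes, Oper. Res. Lett. 36 (2008) 527–530.

[4] H. Gimbert, Distributed asynchronous games with causal memory are undecidable, Log. Methods Comput. Sci. 18 (3) (2022), article 30.

[5] Yu.Sh. Gurevich, I.O. Koryakov, Remarks on Berger's paper on the domino problem, Siberian Math. J. 13 (1972) 319–321.

[6] Y. Hong, Q. Xie, Y. Chen, W. Wang, Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits, arXiv:2402.05689.

[7] J. Kari, Tilings and Patterns, lecture notes, University of Turku, 2025.

[8] A. Pnueli, R. Rosner, Distributed reactive systems are hard to synthesize, in: Proc. 31st IEEE Symposium on Foundations of Computer Science, 1990, pp. 746–757.

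[9] A. Rubinstein, The electronic mail game: strategic behavior under "almost common knowledge," Amer. Econom. Rev. 79 (1989) 385–391.

[10] J.N. Tsitsiklis, NP-hardness of checking the unichain condition in average cost MDPs, Oper. Res. Lett. 35 (2007) 319–323.

[11] I.M. Verloop, Asymptotically optimal priority policies for indexable and nonindexable restless bandits, Ann. Appl. Probab. 26 (2016) 1947–1995.

[12] R.R. Weber, G. Weiss, On an index policy for restless bandits, J. Appl. Probab. 27 (1990) 637–648.
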